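# Limit Behaviour of the $k$-NN Mode under Raw Noisy Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-NN mode of a sample is the point whose $k$-th nearest neighbour is closest. When distances come from a noisy oracle, one can keep querying until this point is certified. We ask what is estimated if the noise is ignored instead: each pair is queried $t$ times and the averages are used as distances. We consider $n$ independent points in a fixed dimension $m$, with $k\to\infty$ and $k/n\to0$. Under additive Gaussian noise, one query per pair recovers the mode of the density. Exponential noise tails give a smoothed mode, and heavier tails can give the mean. Under random coordinate queries, the output maximizes the sum of the $q$-dimensional marginals, where $q$ steps from $1$ to $m$ at explicit values of $t/\log(n/k)$. For $k=n^{o(1)}$ we also prove a Gaussian limit law, and determine how many Gaussian queries per pair are needed to match exact distances. Even without noise, the results remove the condition $k\gtrsim\log n$ from the known guarantee and improve its error bound by a factor $\sqrt{\log n}$ in this range.

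## I. Introduction

A simple way to estimate the mode of a density is to return the sample point with the smallest $k$-nearest neighbour ($k$-NN) distance. Singhal, Pirojiwala and Karamchandani [1] studied how to find this point from an oracle that reports either the distance along one random coordinate or the distance plus additive noise. They gave one adaptive algorithm and one analysis for both oracles. Their experiments also use a baseline that spreads the queries uniformly and returns the $k$-NN mode of the estimated distances.

We ask what this plug-in rule estimates. The true $k$-NN distances tend to zero, while the error of each estimate may stay of order one. The $k$ apparent neighbours of a point are therefore selected largely by extreme values of the noise. Nevertheless the output has a definite limit, and the two oracles lead to different limits.

Our contributions are as follows. *(a)* We give a general criterion that identifies the function maximized by the output, however slowly $k$ grows (Theorem 1). *(b)* For coordinate queries we find $m$ phases and the thresholds between them (Theorem 2). The last threshold, above which the true mode is recovered, is
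$$t=\frac{\log(n/k)}{m\log\frac{m}{m-1}}.$$
*(c)* For additive noise we show that the lower tail of the noise determines the limit. Gaussian noise of any fixed variance preserves consistency (Theorem 3). *(d)* For $k=n^{o(1)}$ we show that the exact $k$-NN mode is asymptotically normal, with error of order $\max\{k^{-1/2},(k\log n)^{-1/4}\}$. Gaussian noise only shifts this law (Theorem 4). Under a nondegeneracy condition, one query per pair matches exact distances if and only if $k=o(\log n)$.

All results are asymptotic with $m$ fixed. We analyse the plug-in rule and do not claim that it minimizes the total number of queries.

### A. Related work

Mode estimation by nearest neighbours goes back to work on spacings, such as [3]. The closest guarantee is due to Dasgupta and Kpotufe [2]. With exact distances and a nondegenerate peak, it gives error $O((\log n/k)^{1/4})$ for $k$ from a multiple of $\log n$ up to about $n^{4/(m+4)}$. It rests on uniform accuracy of the density estimate, which classically uses $k/\log n\to\infty$ [4]. Our proofs do not use uniform accuracy. Other mode estimators for noiseless samples are analysed in [5]–[8].

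The coordinate oracle was used in [9], [10] and the additive oracle in [11], in each case for adaptive identification. Wang et al. [12] study plug-in estimates of means, quantiles and maxima from repeated noisy measurements of scalar samples. Vandaele et al. [13] study neighbourhoods when noise is added to high-dimensional points. We know of no earlier result on the limit of the plug-in $k$-NN mode under either oracle.

Our tools come from random geometric graphs [14]: moment bounds for high-degree vertices, Poissonization, and the separation of local from distant competitors. For fixed $k$, the subgraph counts in [14] carry the weight $f^{k+1}$, which suggests the noiseless case of our results for very slowly growing $k$.

## II. Problem Formulation

Let $f$ be a continuous density on $\mathbb R^m$ with support $K\subset[-\frac12,\frac12]^m$, and let $X_1,\dots,X_n$ be independent samples from $f$. As in [1], put $d(x,y)=\|x-y\|^2/m$. Queries use independent randomness and follow one of two models.

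**Sampling Model 1:** A query of $(x,y)$ returns $(x_p-y_p)^2$, with $p$ uniform on $\{1,\dots,m\}$.

**Sampling Model 2:** A query of $(x,y)$ returns $d(x,y)+\eta$, where the law of $\eta$ does not depend on the pair. We allow any law, whereas [1] assumes a sub-Gaussian one. Exact distances correspond to $\eta=0$.

Throughout, $n\to\infty$, $k\to\infty$ and $k/n\to0$. Logarithms are natural and $L=\log(n/k)$. Positive constants $c,C$ do not depend on $n,k,t$.

An estimator $\hat X$ has **target** $g$, for a continuous $g:K\to\mathbb R$, if $g(\hat X)\to\max_Kg$ in probability. If $g$ has a unique maximizer on $K$, this means that $\hat X$ converges to it.

### A. Preliminaries

For $0<u\le k$ let
$$I(u)=k\log(k/u)-k+u .$$
This function is convex and decreasing, with $I(k)=0$. Define $\lambda\in(0,k)$ and $\kappa$ by
$$I(\lambda)=\log n,\qquad \kappa=k-\lambda .$$

**Lemma 1.**

*(a) If $N$ is binomial or Poisson with mean $u\le k$, then $\mathbb P(N\ge k)\le e^{-I(u)}$. If $N$ is binomial with $n-1$ trials and $k\le n^{1/4}$, then also $\mathbb P(N\ge k)\ge ck^{-1/2}e^{-I(u)}$.*

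*(b) We have $\kappa\asymp\min\{k,\sqrt{k\log n}\}$. Moreover, $\kappa\sim k$ if $k=o(\log n)$, and $\kappa\sim\sqrt{2k\log n}$ if $k/\log n\to\infty$.*

*(c) We have $\log(n/\lambda)\sim L$.*

*Proof.* Part (a) is the Chernoff bound, together with Stirling's formula applied to $\mathbb P(N=k)$. Part (b) follows from $-\log(1-\kappa/k)-\kappa/k=(\log n)/k$. For (c), note that $0\le\log(k/\lambda)\le1+(L+\log k)/k=o(L)$. ∎

## III. Algorithm

We study the balanced version of the Random Sampling baseline of [1]. As there, each point keeps its own row of estimates, so $(i,j)$ and $(j,i)$ are queried separately.

> **Algorithm 1: PlugInMode**
>
> **Input:** $k$ and $t\ge1$.
>
> 1. For each ordered pair $i\ne j$, query $(X_i,X_j)$ $t$ times and let $\hat d_{ij}$ be the average response.
> 2. Let $R_i$ be the $k$-th smallest of the values $\hat d_{ij}$, $j\neq i$.
> 3. Return a point $\hat X$ attaining $\hat R=\min_iR_i$.

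Call $j$ an *$s$-neighbour* of $i$ if $\hat d_{ij}\le s$. Call $X_i$ *$s$-dense* if it has at least $k$ such neighbours, that is, if $R_i\le s$. Put
$$W_s(x,y)=\mathbb P(\hat d_{12}\le s\mid X_1=x,\,X_2=y),$$
$$w_s(x)=\int W_s(x,y)f(y)\,dy,\qquad w_s^*=\max_Kw_s .$$
In both models $W_s$ is symmetric. Given $X_i=x$, the number of $s$-neighbours of $i$ is $\mathrm{Bin}(n-1,w_s(x))$.

Given $X_1$ and the oracle's randomness, $\hat d_{12}$ is a nonconstant quadratic in $X_2$, so it has no atoms. Hence $w_s(x)$ is jointly continuous in $(s,x)$, and $w_s^*$ takes every value in $(0,1)$.

## IV. Target of Algorithm 1

**Theorem 1.** *Let $g$ be continuous on $K$ with a positive maximum. Suppose that, for every sequence $s=s_n$ with $\log(1/w_s^*)\sim L$,*
$$w_s/w_s^*\to g/\max_Kg\quad\text{uniformly on }K .$$
*Then Algorithm 1 has target $g$.*

*Proof.* When $k=o(\log n)$, any given point is very unlikely to be dense at the relevant level, even if it lies at the maximizer of $g$. We therefore need to know that dense points appear once their expected number is large. The following lemma, proved in Appendix A, uses only the symmetry of $W_s$.

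**Lemma 2.** *Let $k\le n^{1/4}$ and $nw_s^*\le3k$. If $Z$ is the number of $s$-dense points in a measurable set $A$, then $\mathbb P(Z=0)\le Ck^2/\mathbb EZ$.*

Normalize $\max_Kg=1$ and fix $0<\varepsilon<1/4$. For $u\le k$,
$$I(e^{-\varepsilon}u)-I(u)=k\varepsilon-u(1-e^{-\varepsilon})\ge c_\varepsilon k,\tag{1}$$
where $c_\varepsilon=\varepsilon-1+e^{-\varepsilon}>0$.

Choose $s$ with $(n-1)w_s^*=e^{2\varepsilon}\lambda$. By Lemma 1(c), the hypothesis applies to $s$. Let $A=\{g>e^{-\varepsilon/2}\}$ and $B=\{g<e^{-4\varepsilon}\}$. For large $n$,
$$(n-1)w_s\ge e^{\varepsilon}\lambda\ \text{ on }A,\qquad (n-1)w_s\le e^{-\varepsilon}\lambda\ \text{ on }B .$$
By Lemma 1(a) and (1), $B$ contains an $s$-dense point with probability at most $e^{-c_\varepsilon k}$, which tends to zero.

The set $A$ is nonempty and relatively open in $K$, so $\mathbb P(X_1\in A)>0$. We show that it contains an $s$-dense point with probability tending to one.

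*Case 1: $k\ge\log^2n$.* Here $\lambda\sim k$. By the Chernoff bound, every sample point in $A$ is $s$-dense, except with probability $ne^{-c\varepsilon^2k}\to0$.

*Case 2: $k<\log^2n$.* Apply Lemma 1(a) and (1) with $u=\min\{e^\varepsilon\lambda,k\}$. The number $Z$ of $s$-dense points in $A$ satisfies
$$\mathbb EZ\ge ck^{-1/2}\min\{e^{c_\varepsilon k},n\}.$$
So $k^2/\mathbb EZ\to0$, and Lemma 2 applies.

Thus, with probability tending to one, $\hat R\le s$ and $\hat X\notin B$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### A. Sampling Model 1

Let $m\ge2$. For $S\subset\{1,\dots,m\}$, let $f_S$ be the marginal density of the coordinates in $S$. Define
$$G_q(x)=\sum_{|S|=q}f_S(x_S),$$
so that $G_m=f$. Set $\tau_0=0$, $\tau_m=\infty$ and
$$\tau_q=\frac1{\log(m/q)+q\log(1+1/q)},\qquad1\le q<m .$$
These numbers increase with $q$, because the denominator has derivative $\log(1+\frac1q)-\frac1q-\frac1{q+1}<0$.

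**Theorem 2.** *In Sampling Model 1, suppose that $t/\log(n/k)\to\tau\in[0,\infty]$. If $\tau_{q-1}<\tau<\tau_q$, then Algorithm 1 has target $G_q$. It has target $G_1$ if $\tau=0$, and target $f$ if $\tau=\infty$.*

*Proof.* Let $\log(1/w_s^*)\sim L$ and put $\ell=\frac12\log(1/s)$. The average response for $(x,y)$ lies between $\min_p(x_p-y_p)^2$ and $\|x-y\|^2$. Therefore $c\min\{s,1\}^{m/2}\le w_s^*\le C\sqrt s$, and $\ell\asymp L$.

Let $T_p$ be the number of times coordinate $p$ is drawn for a given pair, and let $S=\{p:T_p>0\}$. Given $T$, the average is at most $s$ exactly when $(x-y)_S$ lies in the ellipsoid
$$\Big\{z\in\mathbb R^S:\ \sum_{p\in S}T_pz_p^2\le ts\Big\}.$$
If $|S|=q$, its volume is $v_qs^{q/2}\prod_{p\in S}(t/T_p)^{1/2}$, where $v_q$ is the volume of the unit ball in $\mathbb R^q$.

*Case 1: $\tau=\infty$.* All $T_p$ are at least $t/(2m)$, except with probability $me^{-t/(8m)}=o(s^{m/2})$. When this holds, the ellipsoid lies between the balls of radii $\sqrt s$ and $\sqrt{2ms}$ in $\mathbb R^m$. So $w_s$ is a constant multiple of $f+o(1)$, uniformly on $K$, and Theorem 1 applies.

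*Case 2: $\tau<\infty$.* Every such ellipsoid has radius at most $\sqrt{ts}\to0$, and the marginals are uniformly continuous. Since the law of $T$ is symmetric in the coordinates,
$$w_s(x)=\sum_{q=1}^{\min\{t,m\}}c_q\,s^{q/2}\,\big(G_q(x)+o(1)\big)\tag{2}$$
uniformly on $K$, where
$$c_q=v_q\,\mathbb E\Big[\mathbf 1\{S=\{1,\dots,q\}\}\prod_{p\le q}(t/T_p)^{1/2}\Big].$$
For $t\ge q$, the event in this expectation has probability between $q!\,q^{-q}(q/m)^t$ and $(q/m)^t$. On it, the product lies between $1$ and $t^{m/2}=e^{o(L)}$. Hence
$$c_qs^{q/2}=\exp\{-L-q(\ell-\phi_qL)+o(L)\},\qquad\phi_q=\frac{1-\tau\log(m/q)}q .\tag{3}$$

A direct calculation gives
$$\phi_{q+1}-\phi_q=\frac{\tau/\tau_q-1}{q(q+1)} .$$
So the index $q$ named in the theorem is the unique maximizer of $\phi_q$. This index appears in (2) for large $n$: it equals $1$ if $\tau=0$, and $t\to\infty$ otherwise.

Each $G_q$ has a positive maximum on $K$, so the largest coefficient in (2) is of order $w_s^*=e^{-L+o(L)}$. By (3), this forces $\ell/L\to\max_q\phi_q$. Every other coefficient is then smaller by a factor $e^{-cL}$, and Theorem 1 applies. ∎

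For example, when $m=3$ the target changes from $G_1$ to $G_2$ at $\tau=1/\log6\approx0.56$, and from $G_2$ to $f$ at $\tau=1/(3\log\frac32)\approx0.82$. For bounded $t$, the output converges to the vector of one-dimensional marginal modes, provided that these are unique and the vector lies in $K$. We make no claim at the thresholds themselves.

The last threshold is sharp for recovering the mode. Let $\psi\ge0$ be a smooth bump supported in $[-\frac18,\frac18]^m$ with its unique maximum at $0$. Put $z=(\frac14,\dots,\frac14)$ and take
$$f(x)\propto\psi(x+z)+2\psi\big((x-z)/\delta\big).$$
The mode is $z$. The two bumps have disjoint projections on every axis. So for $q<m$ we have $G_q=O(\delta)$ on the narrow bump, while $\max_KG_q\ge c$. For a small fixed $\delta$, in every phase but the last, the output lies in the wrong bump with probability tending to one.

The logarithmic thresholds come from sampling coordinates with replacement, as in the analysis of [1]. If $t\le m$ distinct coordinates are drawn instead, only the term $q=t$ occurs in (2), and the target is $G_t$. In the example above, neither scheme finds the mode with fewer than $m$ queries per pair.

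### B. Sampling Model 2

Fix $t$, let $F$ be the distribution function of the averaged noise, and put $s_0=\inf\{s:F(s)>0\}\ge-\infty$.

**Theorem 3.** *In Sampling Model 2, the following hold.*

*(i) If $F(s-v)/F(s)\to0$ as $s\downarrow s_0$ for every $v>0$, then Algorithm 1 has target $f$. This covers exact distances, bounded noise and Gaussian noise.*

*(ii) If $F(s-v)/F(s)\to e^{-\theta v}$ as $s\downarrow s_0$ for every $v>0$, with $0<\theta<\infty$, then the target is*
$$g(x)=\int e^{-\theta\|x-y\|^2/m}f(y)\,dy .$$

*(iii) Suppose that $F$ is continuous and positive, and that as $s\to-\infty$,*
$$F(s+v)/F(s)=1+\omega(s)(v+o(1))$$
*locally uniformly in $v\in\mathbb R$, where $0<\omega(s)\to0$. Choose $z_n$ with $F(z_n)=k/(n-1)$. If $k\,\omega(z_n)^2/\log n\to\infty$, then the target is $-\|x-\mathbb EX_1\|^2$.*

*Proof.* On $K$, $w_s$ is the convolution of $f$ with the kernel $F(s-\|z\|^2/m)$ restricted to $\|z\|\le\sqrt m$. Since $w_s^*>0$ exactly when $s>s_0$, every sequence considered in Theorem 1 tends to $s_0$ from above.

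(i) Normalize the kernel to have mass one, and fix $\delta>0$. If $s_0$ is finite, its mass outside the ball of radius $\delta$ is eventually zero. Otherwise, comparison with the ball of radius $\delta/2$ bounds this mass by
$$C_\delta\,\frac{F(s-\delta^2/m)}{F(s-\delta^2/(4m))}\to0 .$$
The normalized convolution thus tends uniformly to $f$, and Theorem 1 applies.

(ii) By dominated convergence, the kernel divided by $F(s)$ tends to $e^{-\theta\|z\|^2/m}$ in $L^1$ of the ball. Since $f$ is bounded, $w_s/F(s)\to g$ uniformly on $K$, and Theorem 1 applies.

(iii) Put $D(x)=\mathbb E\,d(x,X_1)$, which equals $\|x-\mathbb EX_1\|^2/m$ plus a constant. Uniformly on $K$,
$$(n-1)w_{z_n+v}(x)=k\big[1+\omega(z_n)\big(v-D(x)+o(1)\big)\big].$$
Take $v=\min_KD+2\varepsilon$ and $s=z_n+v$. By the Chernoff bound, except with probability $n\exp(-c\varepsilon^2k\,\omega(z_n)^2)\to0$, every sample point with $D<\min_KD+\varepsilon$ is $s$-dense and no sample point with $D>\min_KD+3\varepsilon$ is. A point of the first kind exists with probability tending to one. ∎

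For a lower tail $F(s)=\frac12e^{-|s|^\zeta}$, the three cases are $\zeta>1$, $\zeta=1$ and $0<\zeta<1$. In the last case it suffices that $k/(\log n)^{2/\zeta-1}\to\infty$.

## V. Error of Algorithm 1

We now assume that $f\in C^3(\mathbb R^m)$ has a unique maximizer $x^\star$, and that $H=-\nabla^2f(x^\star)/f(x^\star)$ is positive definite.

**Theorem 4.** *Let $k\to\infty$ and $k=n^{o(1)}$.*

*(i) With exact distances, $\sqrt\kappa\,(\hat X-x^\star)$ converges in distribution to $\mathcal N(0,H^{-1})$.*

*(ii) With noise $\mathcal N(0,\sigma^2)$ and $1\le t\le n^{o(1)}$, $\sqrt\kappa\,(\hat X-\bar x_n)$ converges in distribution to $\mathcal N(0,H^{-1})$, for deterministic points*
$$\bar x_n=x^\star+\frac{b+o(1)}{\sqrt{t\log n}},\qquad b=\frac{m\sigma}{4\sqrt2}\,\frac{H^{-1}\nabla\Delta f(x^\star)}{f(x^\star)} .$$

*Proof.* We treat both cases together. Write $u_s=nw_s$, $u_s^*=nw_s^*$ and $\dot u_s=\partial u_s/\partial s$. Put $M=m+3$, choose $s_-<s_+$ with $u^*_{s_\pm}<k$ and
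$$I(u^*_{s_\pm})=\log n\mp M\log k,$$
and let $J=[s_-,s_+]$. All estimates below are uniform in $s\in J$. We have
$$k-u_s^*\sim\kappa,\qquad u_s^*\ge n^{-o(1)},\qquad\frac{u^*_{s_+}}{u^*_{s_-}}=1+O\Big(\frac{\log k}\kappa\Big),\qquad\frac{k\log k}{\kappa^2}\to0 .\tag{4}$$
The first relation holds because $I(k-v)/v$ increases in $v$ and $I(u_s^*)\sim I(\lambda)$. The second follows from $\log(k/u)\le1+I(u)/k$, the third from $dI/d\log u=-(k-u)$, and the fourth from Lemma 1(b).

The shape of $u_s$ is described by the next lemma, proved in Appendix B.

**Lemma 3.** *For large $n$, $u_s$ has a unique maximizer $\xi_s$. Put $\beta_s(x)=1-u_s(x)/u_s^*$ and $\bar x_n=\xi_{s_-}$.*

*(a) On $K$, $\beta_s(x)\ge c\|x-\xi_s\|^2$. If $x\to x^\star$ as $n\to\infty$, then*
$$\beta_s(x)=\big(\tfrac12+o(1)\big)(x-\xi_s)^\top H(x-\xi_s),\qquad\dot u_s(x)\sim\dot u_s(\xi_s).$$

*(b) We have $\|\xi_s-\bar x_n\|=o(\kappa^{-1/2})$.*

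*(c) The difference $\bar x_n-x^\star$ is $o(\kappa^{-1/2})$ in case (i), and $(b+o(1))/\sqrt{t\log n}$ in case (ii).*

*Step 1: $\hat R\in J$ with probability tending to one.* By Lemma 1(a), $\mathbb P(\hat R\le s_-)\le k^{-M}$. On the ball of radius $k^{-1/2}$ about $\xi_{s_+}$, we have $(n-1)w_{s_+}\ge(1-C/k)u^*_{s_+}$. This factor changes $I$ by $O(1)$. So the expected number of $s_+$-dense points in the ball is at least $ck^{M-(m+1)/2}\ge ck^3$. Lemma 2 gives $\mathbb P(\hat R>s_+)\to0$.

*Step 2: Poissonization.* In case (ii) there are almost surely no ties. In case (i), two tied points are almost surely each other's $k$-th neighbours. If they attain $\hat R\in J$, they are at distance $n^{-1/m+o(1)}=o(\kappa^{-1/2})$. So we may break ties by the first coordinate. We call the selected point the *winner*.

Let $N$ be Poisson with mean $n$, and couple the samples of sizes $n$ and $N$ so that they share points and responses. By exchangeability, the winner of the larger sample and its $k$ nearest neighbours under $\hat d$ all belong to the smaller sample, except with probability $O(k/\sqrt n)$. Deleting points cannot decrease any $R_i$, so in that case both samples give the same $(\hat X,\hat R)$. We may therefore take the sample to be a Poisson process $\Pi$ of intensity $nf$.

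*Step 3: The density of the winner.* The Mecke formula [15] states that, for measurable $\varphi\geq 0$,
$$\mathbb E\sum_{x\in\Pi}\varphi(x,\Pi)=n\int\mathbb E\,\varphi(x,\Pi\cup\{x\})f(x)\,dx .$$
A point inserted at $x$ has a Poisson number of $s$-neighbours, with mean $u_s(x)$. Hence $(\hat X,\hat R)$ has density $\rho V$ on $K\times J$, where
$$\rho(x,s)=nf(x)\,\frac{u_s(x)^{k-1}e^{-u_s(x)}}{(k-1)!}\,\dot u_s(x),$$
and $V(x,s)$ is the probability that the inserted point wins, given that its $k$-NN distance equals $s$.

By convexity, $I(u_s(x))\ge I(u_s^*)+(k-u_s^*)\beta_s(x)$. Therefore
$$\int_J\rho(x,s)\,ds\le nf(x)e^{-I(u_{s_+}(x))}\le k^Mf(x)\,e^{-c\kappa\|x-\xi_{s_+}\|^2}.\tag{5}$$
Write $x=\bar x_n+y/\sqrt\kappa$. By (5) and Lemma 3(b), for a large constant $C_0$ we lose only probability $o(1)$ by restricting to
$$\|y\|^2\le C_0\log k,\qquad s\in J.\tag{6}$$

On this region, $\beta=\beta_s(x)$ is $O(\log k/\kappa)$, and $\kappa\beta=\frac12y^\top Hy+o(1+\|y\|^2)$. By (4), $k\beta^2=o(\kappa\beta)$. Using Lemma 3(a) and $k-u_s^*\sim\kappa$, we obtain
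$$\frac{\rho(x,s)}{\rho(\xi_s,s)}=(1+o(1))(1-\beta)^{k-1}e^{u_s^*\beta}=\exp\Big\{-\tfrac12y^\top Hy+o(1+\|y\|^2)\Big\}.\tag{7}$$

It remains to show that $V$ hardly depends on $x$. This is done in Appendix C.

**Lemma 4.** *There are functions $V_n:J\to[0,1]$ such that, uniformly on (6),*
$$V(x,s)=V_n(s)\,e^{o(1+\|y\|^2)}+O(k^{-M-1}).$$

By (5), $\rho$ has total mass at most $k^M$, so the additive error contributes $o(1)$. Thus, up to an error $o(1)$ in $L^1$, the density of $(\sqrt\kappa(\hat X-\bar x_n),\hat R)$ is a function of $s$ alone times the right side of (7), restricted to (6). By dominated convergence, the latter factor tends to $e^{-y^\top Hy/2}$ in $L^1(dy)$, uniformly in $s$. The total mass tends to one, so the law of $\sqrt\kappa(\hat X-\bar x_n)$ tends to $\mathcal N(0,H^{-1})$. Lemma 3(c) completes the proof. ∎

By Lemma 1(b), the error of the exact $k$-NN mode has order $k^{-1/2}$ for $k\lesssim\log n$. For $\log n\lesssim k\le n^{o(1)}$ it has order $(k\log n)^{-1/4}$, which is smaller than the bound of [2] by a factor $\sqrt{\log n}$. Theorem 4 does not cover $k$ growing as a power of $n$, although Theorems 1–3 do.

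**Corollary 1.** *In the setting of Theorem 4(ii), suppose that $\nabla\Delta f(x^\star)\ne0$. Then $\sqrt\kappa(\hat X-x^\star)$ has the same limit law as with exact distances if and only if*
$$\frac{t}{\min\{k/\log n,\ \sqrt{k/\log n}\}}\to\infty .$$
*In particular, $t=1$ suffices if and only if $k=o(\log n)$.*

*Proof.* The normalized shift is $\sqrt{\kappa/(t\log n)}\,(b+o(1))$ with $b\ne0$. Apply Lemma 1(b). ∎

## Appendix A: Proof of Lemma 2

Write $w=w_s^*$, which we may assume is at most $1/2$, and let $\bar B(p)=\mathbb P(\mathrm{Bin}(n-1,p)\ge k)$. Then
$$\mathbb EZ=n\int_A\bar B(w_s(y))f(y)\,dy .$$
If each success in a sequence of trials is kept with probability $1-w$, the first $k$ successes all survive with probability $(1-w)^k$. Hence, for $p\le w$,
$$\bar B\big(p/(1-w)\big)\le(1-w)^{-k}\bar B(p).\tag{8}$$

Let $U$ consist of the index $1$ and its $s$-neighbours. Condition on $U$ and $(X_j)_{j\in U}$, which determine whether $X_1$ is counted by $Z$. The remaining points are independent, with density
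$$\frac{f(y)\,(1-W_s(X_1,y))}{1-w_s(X_1)}\le\frac{f(y)}{1-w}.$$
The oracle's randomness in rows $i\ne1$ is unaffected. An index $i\notin U$ can be counted only in one of two ways.

1. It has an $s$-neighbour in $U$. By the symmetry of $W_s$, this has probability at most $|U|w/(1-w)$.
2. Its point lies in $A$ and it has at least $k$ $s$-neighbours outside $U$. By (8), this has probability at most $(1-w)^{-k-1}\mathbb EZ/n$.

Since $w\le3k/n$ and $k\le n^{1/4}$, the conditional expectation of $Z$ is at most
$$Ck|U|+(1+Ck^2/n)\,\mathbb EZ .$$

Given $X_1$, reveal its neighbours in index order. The trials after the $k$-th success are fresh, so $\mathbb E[\,|U|\mid X_1\text{ is counted}]\le1+k+nw\le5k$. By exchangeability and $\mathbb EZ\le n$,
$$\mathbb EZ^2=\mathbb EZ\cdot\mathbb E[Z\mid X_1\text{ is counted}]\le(\mathbb EZ)^2+Ck^2\,\mathbb EZ .$$
Chebyshev's inequality proves the lemma. ∎

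## Appendix B: Proof of Lemma 3

Write $W_s(x,y)=\Psi_s(x-y)$. Let $\nu_s$ and $\nu_s'$ be the probability measures proportional to $\Psi_s(z)\,dz$ and to its derivative in $s$. Then $u_s$ and $\dot u_s$ are positive multiples of $f*\nu_s$ and $f*\nu_s'$.

*Exact distances.* Here $\nu_s$ and $\nu_s'$ are uniform on the ball and on the sphere of radius $r=\sqrt{ms}$. Since $nr^m\asymp u_s^*$, (4) gives
$$r=n^{-1/m+o(1)},\qquad nr^m=O(k).\tag{9}$$

*Gaussian noise.* Put $\sigma_t=\sigma/\sqrt t$ and $a=-s/\sigma_t$. With $\Phi$ the standard normal distribution function,
$$\Psi_s(z)=\Phi\big(-a-\|z\|^2/(m\sigma_t)\big).$$
Thus $c\,\sigma_t^{m/2}\Phi(-a-1)\le w_s^*\le\Phi(-a)$. Since $w_s^*=n^{-1+o(1)}$ and $t\le n^{o(1)}$, it follows that
$$a\sim\sqrt{2\log n},\qquad\sup\Psi_s=\Phi(-a)=n^{-1+o(1)}.\tag{10}$$
Let $h^2=m\sigma_t/(2a)$, so that $h\to0$. The ratio
$$\frac{\Psi_s(hz)}{\Psi_s(0)}=\frac{\Phi(-a-\|z\|^2/(2a))}{\Phi(-a)}$$
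is at most $e^{-\|z\|^2/2}$ and converges to it. The same holds with $\Phi'$ in place of $\Phi$. So $\nu_s$ and $\nu_s'$ are symmetric, have Gaussian tails on the scale $h$, and have covariance $(1+o(1))h^2\,\mathrm{Id}$.

*Part (a).* In both cases $f*\nu_s\to f$ in $C^2$ and $f*\nu_s'\to f$ uniformly. The maximum of $f$ is unique and nondegenerate, and $K$ is compact. Hence $\xi_s$ is unique and tends to $x^\star$, and Taylor's theorem gives (a).

*Part (b).* Since $\nabla f$ is bounded and $(f*\nu'_v)(\bar x_n)\ge c$, we have $\|\nabla\dot u_v(\bar x_n)\|\le C\dot u_v(\bar x_n)$ for $v\in J$. Integrate from $s_-$ to $s$, using $\nabla u_{s_-}(\bar x_n)=0$ and (4):
$$\|\nabla u_s(\bar x_n)\|\le C(u^*_{s_+}-u^*_{s_-})\le Cu_s^*\,\frac{\log k}{\kappa}.$$
The function $u_s/u_s^*$ is uniformly strongly concave near $x^\star$. Therefore $\|\xi_s-\bar x_n\|=O(\log k/\kappa)$, which is $o(\kappa^{-1/2})$ because $\kappa\ge c\sqrt k$.

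*Part (c).* Expand $\nabla f$ to second order at $x^\star$. For exact distances, $\nabla(f*\nu_s)(x^\star)=O(r^2)$, so $\xi_s-x^\star=O(r^2)=o(\kappa^{-1/2})$. For Gaussian noise,
$$\nabla(f*\nu_s)(x^\star)=\tfrac12h^2\big(\nabla\Delta f(x^\star)+o(1)\big).$$
The Hessian of $f*\nu_s$ between $x^\star$ and $\xi_s$ is $-f(x^\star)H+o(1)$. Hence
$$\xi_s-x^\star=\frac{h^2}{2}\left(\frac{H^{-1}\nabla\Delta f(x^\star)}{f(x^\star)}+o(1)\right).$$
By (10), $h^2/2\sim m\sigma/(4\sqrt{2t\log n})$, which proves (c). ∎

## Appendix C: Proof of Lemma 4

Fix $(x,s)$ in the region (6). We say "dense" and "neighbour" for $s$-dense and $s$-neighbour. Let $Q(s)$ be the probability that $\Pi$ has no dense point.

Mark each point of $\Pi$ with its estimated distance from the inserted point $x$, and condition on the $k$-th smallest mark being $s$. The points other than $x$ then consist of three independent parts:

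- $k-1$ independent points with density proportional to $\Psi_s(x-z)f(z)$;
- one point with law proportional to $\partial_s\Psi_s(x-z)f(z)\,dz$;
- a Poisson process $\Pi_0$ of intensity $n(1-\Psi_s(x-z))f(z)$.

Call the first $k$ points *planted*. We realize $\Pi_0$ by deleting each point $z$ of an unconditioned copy of $\Pi$ with probability $\Psi_s(x-z)$. The noise in the rows of points other than $x$ is unaffected by the conditioning.

**Gaussian noise.** Let $p=\sup\Psi_s$, which is $n^{-1+o(1)}$ by (10). Let $Q_0$ be the probability that $\Pi_0$ alone has no dense point. A dense point of $\Pi$ stays dense if it and $k$ of its neighbours survive the deletion. Therefore
$$Q(s)\le Q_0\le Q(s)+(k+1)p .$$

Now add $x$ and the planted points. Almost surely, $x$ wins exactly when no other point is dense. So $V(x,s)\le Q_0$, and the difference is at most the sum of the probabilities of two events.

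1. *A planted point is dense.* It must have $k$ neighbours in $\Pi_0$ or one among the added points. This has probability at most $k(e^{-I(u_s^*)}+kp)=n^{-1+o(1)}$.

2. *A point of $\Pi_0$ is dense and has an added point as a neighbour.* It must have two added neighbours, or one added neighbour and at least $k-1$ in $\Pi_0$. Let $N_0$ be Poisson with mean $u_s^*$. By (4),
$$\mathbb P(N_0\ge k-1)\le(1+k/u_s^*)\,\mathbb P(N_0\ge k)\le n^{-1+o(1)} .$$
By the Mecke formula, the event has probability at most
$$n\big[(k+1)^2p^2+(k+1)p\,\mathbb P(N_0\ge k-1)\big]\le n^{-1+o(1)} .$$

Hence $V(x,s)=Q(s)+O(n^{-1+o(1)})$. Since $k=n^{o(1)}$, the lemma holds with $V_n=Q$.

**Exact distances.** Now the planted points are close to each other and compete with $x$. Write $B_j$ for the closed ball of radius $jr$ about $x$. The planted points lie in $B_1$, and $\Pi_0=\Pi\setminus B_1$. A point outside $B_2$ is dense in the conditioned configuration exactly when it is dense in $\Pi$. Define three events:

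- $E_1$: in the conditioned configuration, no point of $B_2$ beats $x$;
- $E_2$: $\Pi$ has no dense point outside $B_4$;
- $E_3$: $\Pi$ has a dense point in $B_4$.

The event $E_1$ depends only on points in $B_3$, and $E_2$ only on points outside $B_3$, so they are independent. By the Mecke formula and (9),
$$\mathbb P(E_3)\le Cnr^me^{-I(u_s^*)}=n^{-1+o(1)} .$$
Outside $E_3$, up to null sets, $x$ wins exactly on $E_1\cap E_2$, and $E_2$ holds exactly when $\Pi$ has no dense point. Thus
$$V(x,s)=\mathbb P(E_1)\,Q(s)+O(n^{-1+o(1)}).\tag{11}$$

On $B_3$ we have $f=f(x)(1+O(r))$. Replacing $f$ there by the constant $f(x)$ changes the law of the configuration in $B_3$ by $O(kr)$ in total variation. After this replacement, the planted points are uniform on $B_1$ or on its boundary. The annulus $B_3\setminus B_1$ holds a Poisson number of uniform points with mean $\alpha(1-\gamma)$, where
$$\alpha=nf(x^\star)\operatorname{vol}(B_3\setminus B_1)=O(k),\qquad\gamma=1-\frac{f(x)}{f(x^\star)}=O\Big(\frac{1+\|y\|^2}\kappa\Big).$$

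Let $\pi_j$ be the probability of $E_1$ in this homogeneous configuration, given $j$ points in the annulus. By translation invariance, $\pi_j$ does not depend on $x$, and
$$\mathbb P(E_1)=\sum_j\pi_j\,\mathbb P\big(\mathrm{Poi}(\alpha(1-\gamma))=j\big)+O(kr).\tag{12}$$

By (4) and (6), $\alpha\gamma=o(\sqrt{k\log k})$. So for a large constant $C_1$, both $\mathrm{Poi}(\alpha(1-\gamma))$ and $\mathrm{Poi}(\alpha)$ give mass $O(k^{-M-2})$ to the set $|j-\alpha|>C_1\sqrt{k\log k}$. For all other $j$, the ratio of their probabilities is
$$(1-\gamma)^je^{\alpha\gamma}=\exp\big\{O\big(\gamma\sqrt{k\log k}+k\gamma^2\big)\big\}=e^{o(1+\|y\|^2)},$$
again by (4). On (6) this factor is $k^{o(1)}$, and $kr=O(k^{-M-1})$ by (9). Substituting in (12) and (11) proves the lemma, with
$$V_n(s)=Q(s)\sum_j\pi_j\,\mathbb P(\mathrm{Poi}(\alpha)=j).\qquad∎$$
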